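\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{^{\intercal}}
\newcommand{\Ne}{\mathbf{Ne}}
\newcommand{\Co}{\mathbf{Co}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Near-Optimal Robust Skeleton Learning of Discrete Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the skeleton of a discrete Bayesian network with $n$ nodes and degree $d$, whose node-wise regressions have minimum weight $\beta$ and errors bounded by $\sigma$. The guarantee of Li and Ziebart for distributionally robust regression requires clean data, nearly deterministic variables and at least order $\sigma^2d^4\beta^{-2}\log n$ samples. Under weaker assumptions, we give a polynomial-time algorithm that needs $\mathcal{O}(\beta^{-2}\log n+d^2)$ samples, even if an adversary rewrites a fraction of order $\beta/\sigma$ of the observations of every variable. The algorithm uses a violation of mutual incoherence as evidence of an undiscovered neighbor. With the incoherence, eigenvalue and alphabet parameters fixed, we prove that the term $\beta^{-2}\log n$, the corruption level and the permitted misspecification are optimal up to constants. Under corruption, the term $d^2$ is also necessary up to a factor $\log d$. For the original distributionally robust estimators, we remove a factor $d^3$ from the sample bound and allow corrupted data.
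\end{abstract}

\section{Introduction}

A Bayesian network factorizes a joint distribution along a directed acyclic graph (DAG). Learning the DAG from data is NP-hard in general \citep{chickering2004}. A useful intermediate target is the skeleton, which records the adjacent pairs and so restricts any later search for edge directions.

For categorical variables, \citet{barik2018} estimate the skeleton by encoding each variable as a vector and regressing it on the others with a group penalty. No parametric form is imposed on the conditional distributions. \citet{li2023} replace the empirical risk by its worst case over a Wasserstein or Kullback--Leibler (KL) ball, which is an instance of distributionally robust optimization (DRO). For graphs of degree $d$, their main theorem gives exact recovery from order $\sigma^2d^3\mu^{-2}\log n$ samples, where $\sigma$ and $\mu$ bound the maximum and the mean absolute regression error.

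This guarantee has three limitations. First, it assumes uncorrupted samples. Second, it requires $\mu\lesssim\beta/\sqrt d$, where $\beta$ is the smallest regression weight. Every variable must then be almost a deterministic linear function of its neighbors, and the sample bound is at least of order $\sigma^2d^4\beta^{-2}\log n$. Third, it comes with no lower bound that would show which of these costs are necessary.

In this paper, we address all three. We replace $\mu$ by the correlation $\nu$ between the regression error and the non-neighbors, which can vanish in very noisy networks. We then give a greedy algorithm that succeeds on every distribution whose pairwise marginals are near those of the clean sample. We also sharpen the guarantee for the DRO estimators and prove lower bounds for arbitrary estimators. Table~\ref{tab:main} summarizes the results.

\begin{table}[h]
\centering
\caption{Orders of magnitude for dummy or effects encoding, with the incoherence, eigenvalue and alphabet parameters fixed. Here $L=\log(n/\delta)$ for failure probability $\delta$, and $\nu\lesssim\mu$ always holds. The ranges in which the lower bounds apply are given in Theorem~\ref{thm:lower}.}
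\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
 & Misspecification & Samples & Corrupted fraction\\
\midrule
DRO \citep{li2023} & $\mu\lesssim\beta/\sqrt d$ & $\sigma^2d^3\mu^{-2}L$ & $0$\\
DRO (Theorem~\ref{thm:dro}) & $\nu\lesssim\beta/\sqrt d$ & $d\beta^{-2}L$ & $\beta/(\sigma\sqrt d)$\\
Guarded pursuit (Theorem~\ref{thm:main}) & $\nu\lesssim\beta$ & $\beta^{-2}L+d^2$ & $\beta/\sigma$\\
Limit for any method (Theorem~\ref{thm:lower}) & $\nu\lesssim\beta$ & $\beta^{-2}L+d^2/\log d$ & $\beta/\sigma$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest results are those of \citet{barik2018} and \citet{li2023}, whose model we adopt. Both use the primal-dual witness method \citep{wainwright2009}. Both need order $d^3\log n$ samples to transfer incoherence from the population to the sample, as do \citet{ravikumar2010} for Ising models. For pairwise Markov networks, \citet{jalali2011} obtain $d^2\log n$ by a greedy method under restricted strong convexity, and \citet{santhanam2012} prove lower bounds.

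Our algorithm extends orthogonal matching pursuit (OMP). The argument that incoherence keeps OMP inside the true support is due to \citet{tropp2004}, with a block version by \citet{eldar2010}. For a fixed design and independent noise, \citet{zhang2009} obtains a minimum-weight condition free of $\sqrt d$. When only the correlations of the noise with the regressors are bounded, the condition of \citet{caiwang2011} contains such a factor. \citet{chen2026} avoid it for designs with an $\ell_\infty$ restricted isometry property, and show that adaptive noise forces order $d^2$ Gaussian measurements. We assume no isometry property, and our lower bound concerns corrupted categorical data. The new algorithmic ingredient is a second selection rule, justified in Lemma~\ref{lem:guard}.

Learning under contamination has been studied for Bayesian networks of known structure \citep{cheng2018} and for Ising models \citep{goel2019,prasad2020}. Our lower bounds combine a new family of networks with two established tools: the total variation argument for contamination \citep{chen2018}, and moment matching for the $\ell_1$ norm \citep{lepski1999,cailow2011} with a change of measure in the style of \citet{wu2016}.

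\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. Vectors and matrices are partitioned into blocks indexed by nodes, and $\bm A_{ST}$ is the submatrix for node sets $S$ and $T$. The Frobenius and spectral norms are $\norm{\cdot}_F$ and $\norm{\cdot}_{\rm op}$, and $\norm{\cdot}_{\infty\to\infty}$ is the largest absolute row sum. For a matrix with row blocks $\bm A_i$, let
\[
\norm{\bm A}_{B,2,1}=\sum_i\norm{\bm A_i}_F,\qquad N(\bm A)=\sum_i\norm{\bm A_i}_{\rm op}.
\]
We often use the inequality
\begin{equation}\label{eq:holder}
\norm{\bm A\T\bm B}_F\le N(\bm A)\max_i\norm{\bm B_i}_F .
\end{equation}
Empty sums and maxima are zero. Total variation distance is denoted by $\mathrm{TV}$, and $c,C$ are positive absolute constants.

\subsection{Bayesian Network Skeleton Learning}

Let $X_i$ take values in a finite set $\mathcal C_i$, and let $\mathcal X=\prod_{i\in[n]}\mathcal C_i$ with $n\ge2$. A Bayesian network $(\mathcal G,\PP)$ consists of a DAG on $[n]$ and a distribution on $\mathcal X$ that factorizes along it. Faithfulness is not required. We write $\mathcal G_{\rm skel}$ for the skeleton, $d$ for its maximum degree, $\Ne_r$ for the neighbors of $r$, and $\Co_r=[n]\setminus(\Ne_r\cup\{r\})$.

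Each variable has an injective encoding $\bm Z_i=\mathcal E(X_i)\in\{-1,0,1\}^{|\mathcal C_i|-1}$. Dummy encoding uses the standard basis vectors and $\bm 0$, while effects encoding uses them and $-\bm 1$. Put $\rho=\max_i|\mathcal C_i|-1$, $\bm H^{\QQ}=\E_{\QQ}\bm Z\bm Z\T$ and $\bm H=\bm H^{\PP}$. For a node $r$ we abbreviate $S=\Ne_r$ and define the surrogate weights and the error by
\[
\bm W^*=\bm H_{SS}^{-1}\bm H_{Sr},\qquad \bm e=\bm Z_r-{\bm W^*}\T\bm Z_S .
\]
The following assumptions are made at every node.

\begin{assumption}[Minimum weight]\label{asm:weight}
$\norm{\bm W_i^*}_F\ge\beta>0$ for all $i\in S$.
\end{assumption}
\begin{assumption}[Positive definiteness]\label{asm:pd}
$\bm H_{SS}\succeq\Lambda\bm I$ with $\Lambda\in(0,1]$.
\end{assumption}
\begin{assumption}[Mutual incoherence]\label{asm:inc}
$N(\bm H_{SS}^{-1}\bm H_{Sj})\le1-\alpha$ for all $j\in\Co_r$, with $\alpha\in(0,1]$.
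\end{assumption}

The first two are those of \citet{li2023}. The third is weaker than theirs, which uses the entrywise $\ell_1$ norm in place of $N$. For an edgeless graph we set $d=1$ and take any $\beta\le1$. Define
\[
\sigma=\max_r\max_{\bm x\in\mathcal X}\norm{\bm e(\bm x)}_\infty,\qquad
\mu=\max_r\norm{\E_{\PP}|\bm e|}_\infty,\qquad
\nu=\max_r\max_{j\in\Co_r}\norm{\E_{\PP}\bm Z_j\bm e\T}_F .
\]
As in the Wasserstein analysis of \citet{li2023}, $\sigma$ bounds the error on all states.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{asm:weight} and~\ref{asm:pd}, we have $\nu\le\rho\mu$, $d\beta^2\Lambda\le\rho$ and $\sigma\le2\rho/(\beta\Lambda)$. For dummy and effects encoding, also $d\beta\le2\rho^{3/2}\sigma$.
\end{lemma}

The gap between $\nu$ and $\mu$ matters already for one edge joining two uniform signs with correlation $\beta$. There $\nu=0$, whereas $\mu=1-\beta^2$, and the hypotheses of \citet{li2023} fail unless $\beta>0.99$.

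\section{Method}

We first isolate a property shared by all distributions near the sample, and then derive recovery guarantees from it. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Basic Formulation}

Let $\PP_m$ be the empirical distribution of $m$ independent draws from $\PP$, arranged as the rows of a table. In an \emph{$\eta$-corruption}, an adversary inspects the table and changes at most $\eta m$ entries in each column. This includes replacing $\eta m$ whole rows, and it may leave no row intact. The learner sees the resulting empirical distribution $\tilde\PP_m$.

We compare distributions through their pairwise marginals:
\[
D(\QQ,\QQ')=\max_{i,j}\mathrm{TV}(\QQ_{ij},\QQ'_{ij}).
\]
Let $\mathcal A$ be a ball of radius $\varepsilon$ around $\tilde\PP_m$. For the $1$-Wasserstein distance with an $\ell_p$ cost on encodings, put $\bar\varepsilon=\varepsilon$. For the KL divergence, put $\bar\varepsilon=\sqrt{\varepsilon/2}$. In both cases $\mathrm{TV}(\QQ,\tilde\PP_m)\le\bar\varepsilon$ on $\mathcal A$: in the first because distinct encodings are at distance at least one, and in the second by Pinsker's inequality. Hence
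\begin{equation}\label{eq:ball}
D(\QQ,\PP_m)\le2\eta+\bar\varepsilon\qquad\text{for all }\QQ\in\mathcal A .
\end{equation}

Call $\QQ$ \emph{$g$-regular} if $\bm M=\bm H^{\QQ}$ satisfies the following at every node $r$:
\begin{enumerate}
\item[(R1)] $\bm M_{SS}\succeq\frac\Lambda2\bm I$.
\item[(R2)] $N(\bm M_{SS}^{-1}\bm M_{Sj})\le1-\alpha/2$ for all $j\in\Co_r$.
\item[(R3)] The matrices $\bm G_i=\E_{\QQ}\bm Z_i\bm e\T$ satisfy $\norm{\bm G_i}_F\le g$ for all $i\ne r$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
Suppose that Assumptions~\ref{asm:weight}--\ref{asm:inc} hold, $0<\xi\le\alpha\beta\Lambda$, $\delta\in(0,1)$ and
\[
m\ge C\rho^2\Big(\frac{\log(n\rho/\delta)}{\xi^2}+\frac{d^2}{\alpha^2\Lambda}\Big).
\]
Then, with probability at least $1-\delta$, every $\QQ$ with $D(\QQ,\PP_m)\le\min\{\frac{\xi}{4\rho\sigma},\frac{\alpha\Lambda}{32\rho d}\}$ is $(\nu+\xi)$-regular.
\end{lemma}

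\subsection{Guarded Pursuit}

Regularity does not make the regression weights accurate to order $g$. Even when $S$ is known, their error is $\bm M_{SS}^{-1}\bm G_S$, and one block of this matrix can be of order $g\sqrt d$. A small corruption can therefore hide a true neighbor. However, it can do so only if that neighbor has large coefficients when regressed on the nodes already selected. Incoherence lets us identify a neighbor in exactly this situation.

For a set $T$ of selected nodes and $j\notin T\cup\{r\}$, define
\begin{equation}\label{eq:scores}
\bm B^{j}=\bm M_{TT}^{-1}\bm M_{Tj},\qquad
\bm C^{j}=\bm M_{jr}-(\bm B^{j})\T\bm M_{Tr}.
\end{equation}
OMP adds the node with the largest residual correlation $\norm{\bm C^j}_F$. \emph{Guarded pursuit} first checks whether some $N(\bm B^j)$ exceeds one, and if so adds the node that maximizes this quantity. Otherwise it takes the OMP step, or stops if all residual correlations are at most a threshold $\tau$. Algorithm~\ref{alg:main} in Appendix~\ref{app:alg} gives the pseudo-code.

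\begin{lemma}\label{lem:guard}
Suppose that (R1) and (R2) hold and $T\subseteq S$. If $\max_jN(\bm B^j)>1$, then every maximizer belongs to $S$.
\end{lemma}

\begin{lemma}\label{lem:greedy}
Suppose that Assumption~\ref{asm:weight} holds and $\QQ$ is $g$-regular with $g<\alpha\beta\Lambda/16$. For any $\tau\in[\alpha\beta\Lambda/8,\,3\beta\Lambda/8]$, guarded pursuit on $\bm H^{\QQ}$ selects exactly $\Ne_r$ at every node $r$.
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Let $(\mathcal G,\PP)$ satisfy Assumptions~\ref{asm:weight}--\ref{asm:inc} and $\nu\le\alpha\beta\Lambda/20$. Let $\delta\in(0,1)$, take $\tau$ as in Lemma~\ref{lem:greedy}, and let
\[
m\ge\frac{C\rho^2}{\alpha^2\Lambda}\Big(\frac{\log(n\rho/\delta)}{\Lambda\beta^2}+d^2\Big),
\qquad
\Delta=\frac{\alpha\Lambda}{400\rho}\min\Big\{\frac\beta\sigma,\frac1d\Big\}.
\]
With probability at least $1-\delta$, the following statements hold.
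\begin{enumerate}
\item[(a)] Guarded pursuit on $\bm H^{\QQ}$ returns $\mathcal G_{\rm skel}$ for every $\QQ$ with $D(\QQ,\PP_m)\le\Delta$.
\item[(b)] If $2\eta+\bar\varepsilon\le\Delta$, this includes every $\eta$-corruption $\tilde\PP_m$ and every member of its ambiguity set.
\item[(c)] On such a sample, the algorithm uses $\mathcal O(n^2\rho^2(m+d^3\rho))$ arithmetic operations.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:regular}, all the distributions in question are regular. The guard then selects only neighbors. When it is inactive, \eqref{eq:holder} shows that each residual correlation is perturbed by at most $2g$, whatever the size of $T$. As long as a neighbor is missing, the best neighbor leads all non-neighbors by a margin of order $\alpha\beta\Lambda$, so the OMP step is also correct.
\end{proof}

Neither $\sigma$ nor $\mu$ appears in the sample bound. Fix $\alpha,\Lambda,\rho$ and use dummy or effects encoding. Lemma~\ref{lem:basic} gives $d\lesssim\sigma/\beta$, so $\Delta$ is of order $\beta/\sigma$. If $d$ or $\sigma^2$ is $\mathcal O(\log(n/\delta))$, the sample bound is simply $\mathcal O(\beta^{-2}\log(n/\delta))$. The degree then enters only through the constraint $d\lesssim\beta^{-2}$.

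The theorem also covers the Huber and independent failure models used in the experiments of \citet{li2023}, at any rate up to $\Delta/4$. By Chernoff's bound, these produce a $(\Delta/2)$-corruption except with probability $ne^{-m\Delta/12}$. This is at most $\delta$, because Lemma~\ref{lem:basic} gives $\Delta\ge(\alpha\beta\Lambda)^2/(800\rho^2)$.

\subsection{Wasserstein and Kullback--Leibler DRO}

\citet{li2023} analyze DRO under a bound on $\norm{\bm W}_{B,2,1}$ with Lagrange multiplier $\lambda$. In Lagrangian form, their estimator is
\begin{equation}\label{eq:dro}
\hat{\bm W}\in\arg\min_{\bm W}\ \max_{\QQ\in\mathcal A}R^{\QQ}(\bm W)+\lambda\norm{\bm W}_{B,2,1},
\qquad R^{\QQ}(\bm W)=\tfrac12\E_{\QQ}\norm{\bm Z_r-\bm W\T\bm Z_{[n]\setminus\{r\}}}_2^2 .
\end{equation}
Lemma~\ref{lem:regular} improves the guarantee for this estimator as well.

\begin{theorem}\label{thm:dro}
Let Assumptions~\ref{asm:weight}--\ref{asm:inc} hold, let $\delta\in(0,1)$, and let $\lambda_0>0$ satisfy $8\nu/\alpha\le\lambda_0\le\beta\Lambda/(5\sqrt d)$. Suppose that
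\[
m\ge\frac{C\rho^2}{\alpha^2}\Big(\frac{\log(n\rho/\delta)}{\lambda_0^2}+\frac{d^2}{\Lambda}\Big),
\qquad
2\eta+\bar\varepsilon\le\frac{\alpha}{40\rho}\min\Big\{\frac{\lambda_0}{\sigma},\frac\Lambda d\Big\}.
\]
With probability at least $1-\delta$, the following hold for all $\eta$-corruptions, all nodes $r$ and all $\lambda\in[\lambda_0,\beta\Lambda/(5\sqrt d)]$.
\begin{enumerate}
\item[(a)] Problem~\eqref{eq:dro} has a unique solution.
\item[(b)] $\hat{\bm W}_j=\bm0$ for all $j\in\Co_r$.
\item[(c)] $\norm{\hat{\bm W}_i}_F>\beta/2$ for all $i\in\Ne_r$.
\item[(d)] The nonzero blocks give exactly the edges of $\mathcal G_{\rm skel}$.
\end{enumerate}
\end{theorem}

Comparing with \citet{li2023} requires one correction to their statement. Their upper limit on $\lambda$ contains $\sqrt{\Lambda/4}$ where the argument supports $\Lambda/4$, and Appendix~\ref{app:correction} shows that the square root cannot be kept. After this correction, their hypotheses imply
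\[
32\mu\rho/\alpha<\lambda<\beta\Lambda/(8\rho\sqrt d).
\]
Take $\lambda_0=32\mu\rho/\alpha$. Lemma~\ref{lem:basic} then gives $\lambda_0\ge8\nu/\alpha$, $\sigma\le1/\mu$ and $\rho^2d^2/(\alpha^2\Lambda)\le\mu^{-2}$. For clean data and their Wasserstein radius $\varepsilon=\varepsilon_0/m$, Theorem~\ref{thm:dro} therefore needs only
\[
m\ge C\,\frac{\varepsilon_0+\log(n\rho/\delta)}{\mu^2},
\]
with an absolute constant. This removes the whole factor $\sigma^2\rho^7d^3$ from their bounded-degree bound. For the KL ball, the same holds with $\varepsilon_0$ multiplied by $\sigma^2+\Lambda^{-1}$.

\section{Lower Bounds}

Let $\mathcal N(n,d,\beta,\sigma)$ be the class of Bayesian networks on $n$ binary variables, encoded as $\pm1$, that have degree at most $d$ and errors bounded by $\sigma$, and that satisfy Assumptions~\ref{asm:weight}--\ref{asm:inc} with $\alpha=\Lambda=1/2$ and $\nu\le\beta/80$. On this class, Theorem~\ref{thm:main} applies whenever
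\begin{equation}\label{eq:achieved}
m\ge C\big(\beta^{-2}\log(n/\delta)+d^2\big),\qquad \eta\le\beta/(1600\sigma).
\end{equation}
The \emph{error} of an estimator is its largest probability of returning a wrong skeleton, over the class and over all possibly randomized $\eta$-corruptions.

\begin{theorem}\label{thm:lower}
Let $1\le d<n$, $0<\beta\le1/4$ and $\sigma\ge2$.
\begin{enumerate}
\item[(a)] Even for $\eta=0$, error at most $\delta\le1/2$ requires $m\ge\beta^{-2}\log\frac{n(n-1)}{8\delta}$.
\item[(b)] If $\sigma\le\min\{\sqrt d,c/\beta\}$ and $\eta\ge C\beta/\sigma$, then every estimator has error at least $3/8$, for every $m$.
\item[(c)] For every $c_0>0$ there are $c_1,d_1>0$ with the following property. If $d\ge d_1$, $\sigma=\sqrt d\le c/\beta$ and $\eta=c_0\beta/\sigma$, then error at most $1/3$ requires $m\ge c_1d^2/\log d$.
\item[(d)] If $d\ge2$ and the condition on $\nu$ is relaxed to $\nu\le\beta$, then the class contains two networks with the same distribution and different skeletons.
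\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Parts (a) and (d) use a single edge and a v-structure. For (b) and (c), we build networks in which the weight between two nodes $x,y$ is controlled by a rare event that the adversary can erase. In (c), the remaining evidence of the edge is the $\ell_1$ norm of the correlations between $y$ and the other neighbors of $x$. Moment matching hides this norm from fewer than order $d^2/\log d$ samples.
\end{proof}

The range of $\sigma$ in (b) is the full range up to constants, since errors in the class never exceed $1+\min\{\sqrt{2d},2/\beta\}$ by~\eqref{eq:K} below. Part (c) applies at any fixed fraction of the corruption level in~\eqref{eq:achieved}. For example, let $\beta=c/\sqrt d$ and let $n$ be polynomial in $d$. Then $\beta^{-2}\log n$ is of order $d\log d$, yet robust recovery needs nearly $d^2$ samples.

\section{Discussion and Conclusion}

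We gave a polynomial-time algorithm for exact skeleton recovery from corrupted categorical data, and we improved the guarantees of the existing DRO estimators. For fixed $\alpha,\Lambda,\rho$, the algorithm tolerates the optimal order of corruption and misspecification. Its sample complexity is optimal up to a constant when $d^2\lesssim\beta^{-2}\log(n/\delta)$. Otherwise it is optimal up to a factor $\log d$ in the setting of Theorem~\ref{thm:lower}(c).

We have not closed this logarithmic gap, nor determined whether the term $d^2$ is needed for clean data or for $\sigma\ll\sqrt d$. We do not claim optimal dependence on $\alpha,\Lambda,\rho$. Our results are theoretical, and an empirical comparison is left for future work.

\appendix

\section{Algorithms}\label{app:alg}

\begin{algorithm}[H]
\caption{Guarded Pursuit}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} second-moment matrix $\bm M$, threshold $\tau$
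\FORALL{$r\in[n]$}
\STATE $T\gets\emptyset$
\WHILE{$|T|<n-1$, and $T=\emptyset$ or $\bm M_{TT}$ is invertible}
\STATE Compute $\bm B^j,\bm C^j$ from \eqref{eq:scores} for all $j\notin T\cup\{r\}$
\IF{$\max_jN(\bm B^j)>1$}
\STATE Add a maximizer of $N(\bm B^j)$ to $T$
\ELSIF{$\max_j\norm{\bm C^j}_F>\tau$}
\STATE Add a maximizer of $\norm{\bm C^j}_F$ to $T$
\ELSE
\STATE Leave the while loop
\ENDIF
\ENDWHILE
\STATE Output the edges $\{r,i\}$ for $i\in T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Technical Proofs}\label{app:proofs}

\subsection{Regularity}

Fix a node $r$. In this subsection put $k=|S|$, $K=\rho k/\Lambda$ and $\bm\Xi=\bm H_{SS}^{-1/2}\bm Z_S$. Then $\E_{\PP}\bm\Xi\bm\Xi\T=\bm I$, and $\norm{\bm\Xi}_2^2\le K$ on all of $\mathcal X$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Every entry of $\E\bm Z_j\bm e\T$ has modulus at most $\mu$, so $\nu\le\rho\mu$. Each coordinate of ${\bm W^*}\T\bm Z_S$ is the orthogonal projection in $L_2(\PP)$ of a variable bounded by one. Hence $\E\norm{\bm e}_2^2\le\rho$, and each column of $\bm H_{SS}^{1/2}\bm W^*$ has norm at most one. It follows that
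\begin{equation}\label{eq:K}
k\beta^2\Lambda\le\Lambda\norm{\bm W^*}_F^2\le\rho,\qquad
K\le\frac{\rho^2}{\beta^2\Lambda^2},\qquad
\norm{\bm e}_\infty\le1+\sqrt K .
\end{equation}
This gives $d\beta^2\Lambda\le\rho$. In particular $\beta\Lambda\le\rho$, and so $\sigma\le2\rho/(\beta\Lambda)$.

For dummy or effects encoding, the range of $\bm w\T\bm Z_i$ has diameter at least $\norm{\bm w}_\infty\ge\norm{\bm w}_2/\sqrt\rho$. For any one coordinate of $\bm e$, these diameters sum over $i\in S$ to at most $2\sigma$, because $\mathcal X$ is a product. Summing over the coordinates gives $\sum_i\norm{\bm W_i^*}_F\le2\rho^{3/2}\sigma$.
\end{proof}

We use two published inequalities. The matrix Chernoff bound \citep{tropp2012} gives
\begin{equation}\label{eq:chernoff}
\E_{\PP_m}\bm\Xi\bm\Xi\T\succeq\tfrac34\bm I
\quad\text{except with probability }k\rho\,e^{-m/(32K)}.
\end{equation}
Next, let $Y_1,\dots,Y_m$ be independent copies of a Euclidean random vector $Y$ with $\norm Y\le b$, $\E\norm Y^2\le V$ and $\E\langle y,Y\rangle^2\le v$ for all unit vectors $y$. By \citet{bousquet2002}, with probability at least $1-e^{-t}$ the variable $R=\norm{\sum_i(Y_i-\E Y)}$ is at most $\E R+\sqrt{2t(mv+4b\E R)}+2bt/3$. Since $\E R\le\sqrt{mV}$, this implies
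\begin{equation}\label{eq:bousquet}
R/m\le2\sqrt{V/m}+\sqrt{2vt/m}+3bt/m .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $t=\log(3n^2\rho/\delta)\le4\log(n\rho/\delta)$. By~\eqref{eq:K}, $K/\alpha^2\le\rho^2/\xi^2$. Thus $m$ exceeds a large constant times each of
\[
Kt/\alpha^2,\qquad \rho^2t/\xi^2,\qquad \rho^2k^2/(\alpha^2\Lambda).
\]
If $k=0$, only the estimates for (R3) are needed.

\textbf{(i) The clean sample.}
For $j\in\Co_r$, let $\bm A=\bm H_{SS}^{-1}\bm H_{Sj}$ and $\bm U=\bm Z_j-\bm A\T\bm Z_S$. Then $\E_{\PP}\bm\Xi\bm U\T=\bm0$, and incoherence gives $\norm{\bm U}_2\le2\sqrt\rho$. For $\norm{\bm Y}_F=1$,
\[
\E(\bm\Xi\T\bm Y\bm U)^2\le4\rho\,\E\norm{\bm Y\T\bm\Xi}_2^2=4\rho .
\]
Apply~\eqref{eq:bousquet} to $\bm\Xi\bm U\T$ with $b=2\sqrt{\rho K}$, $V=4\rho^2k$ and $v=4\rho$. Since $\rho/K=\Lambda/k$, we obtain
\begin{equation}\label{eq:cleanU}
\norm{\E_{\PP_m}\bm\Xi\bm U\T}_F
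\le4\rho\sqrt{\frac km}+\sqrt{\frac{8\rho t}m}+\frac{6t\sqrt{\rho K}}m
\le\frac\alpha8\sqrt{\frac\Lambda k}.
\end{equation}
For $i\ne r$, apply~\eqref{eq:bousquet} to $\bm Z_i\bm e\T$ with $V=v=\rho^2$ and $b=\rho\sigma\le2\rho^2/\xi$. Its mean is zero for $i\in S$ and has norm at most $\nu$ otherwise. Hence
\begin{equation}\label{eq:cleane}
\norm{\E_{\PP_m}\bm Z_i\bm e\T}_F\le\nu+\xi/2 .
\end{equation}
The bounds \eqref{eq:chernoff}, \eqref{eq:cleanU} and \eqref{eq:cleane} hold for all $r,i,j$ except with probability $(n^2\rho+2n^2)e^{-t}\le\delta$. The rest of the proof is deterministic.

\textbf{(ii) Positive definiteness and incoherence.}
Write $D=D(\QQ,\PP_m)$ and $\bm F=\bm M-\bm H^{\PP_m}$. Each block of $\bm F$ has Frobenius norm at most $2\rho D$, so $\norm{\bm F_{SS}}_{\rm op}\le2\rho Dk\le\Lambda/16$. With~\eqref{eq:chernoff}, this gives $\bm M_{SS}\succeq\bm H_{SS}/2$ and proves (R1).

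Passing from $\PP_m$ to $\QQ$ changes the mean of $\bm Z_i\bm U\T$ by $\bm F_{ij}-\sum_{l\in S}\bm F_{il}\bm A_l$, which has Frobenius norm at most $4\rho D$. Therefore
\[
\norm{\E_{\QQ}\bm\Xi\bm U\T}_F\le\frac\alpha8\sqrt{\frac\Lambda k}+4\rho D\sqrt{\frac k\Lambda}\le\frac\alpha4\sqrt{\frac\Lambda k}.
\]
Consequently the matrix
\[
\bm M_{SS}^{-1}\bm M_{Sj}-\bm A=\bm H_{SS}^{-1/2}\big(\E_{\QQ}\bm\Xi\bm\Xi\T\big)^{-1}\E_{\QQ}\bm\Xi\bm U\T
\]
has Frobenius norm at most $\alpha/(2\sqrt k)$. Since $N(\cdot)\le\sqrt k\norm\cdot_F$, (R2) follows.

\textbf{(iii) Error correlations.}
Write a coordinate of $\bm e$ as $f_0+\sum_lf_l(x_l)$, where $f_0$ is constant and $\max f_l=-\min f_l$. Since $\mathcal X$ is a product, $|f_0|+\sum_l\norm{f_l}_\infty\le\sigma$. Each entry of $\bm Z_i\bm e\T$ is thus a sum of functions of at most two variables, whose supremum norms total at most $\sigma$. Its mean changes by at most $2D\sigma$. The whole matrix changes by at most $2\rho D\sigma\le\xi/2$ in Frobenius norm, and~\eqref{eq:cleane} gives (R3).
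\end{proof}

\subsection{Recovery Guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
Let $j\in\Co_r$ and $\bm A=\bm M_{SS}^{-1}\bm M_{Sj}$. Since $T\subseteq S$, we have $\bm M_{Tj}=\bm M_{TS}\bm A$, and so
\[
\bm B^j=\bm A_T+\sum_{i\in S\setminus T}\bm B^i\bm A_i .
\]
Using $N(\bm B^i\bm A_i)\le N(\bm B^i)\norm{\bm A_i}_{\rm op}$ and (R2), we get
\[
N(\bm B^j)\le(1-\alpha/2)\max\Big\{1,\max_{i\in S\setminus T}N(\bm B^i)\Big\}.
\]
If the maximum over all candidates exceeds one, $j$ cannot attain it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
We show by induction that $T\subseteq S$ and that the algorithm stops exactly when $T=S$. While $T\subseteq S$, (R1) makes $\bm M_{TT}$ invertible. By Lemma~\ref{lem:guard}, it suffices to consider a round in which $N(\bm B^j)\le1$ for all candidates $j$.

Define $\bm V$, with blocks indexed by $S$, by
\[
\bm V_T=\bm W^*_T-\bm M_{TT}^{-1}\bm M_{TS}\bm W^*,\qquad
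\bm V_{S\setminus T}=\bm W^*_{S\setminus T}.
\]
Then $\bm M_{TS}\bm V=\bm0$. Substituting $\bm M_{ir}=\bm M_{iS}\bm W^*+\bm G_i$ into~\eqref{eq:scores} gives
\[
\bm C^j=\bm M_{jS}\bm V+\bm G_j-(\bm B^j)\T\bm G_T .
\]
By~\eqref{eq:holder}, $\norm{\bm C^j-\bm M_{jS}\bm V}_F\le2g$. If $T=S$, then $\bm V=\bm0$ and all scores are at most $2g<\tau$, so the algorithm stops.

Otherwise, let $s=\max_{i\in S\setminus T}\norm{\bm M_{iS}\bm V}_F$. The blocks of $\bm V$ outside $T$ have norm at least $\beta$, so
\[
\frac\Lambda2\norm{\bm V}_F^2\le\langle\bm V,\bm M_{SS}\bm V\rangle
\le s\sum_{i\in S\setminus T}\norm{\bm V_i}_F\le\frac s\beta\norm{\bm V}_F^2 .
\]
Thus $s\ge\beta\Lambda/2$, and some unselected neighbor has score at least $s-2g>3\beta\Lambda/8\ge\tau$. For $j\in\Co_r$ we have
\[
\bm M_{jS}\bm V=(\bm M_{SS}^{-1}\bm M_{Sj})\T\bm M_{SS}\bm V .
\]
By~\eqref{eq:holder} and (R2), the score of $j$ is at most $(1-\alpha/2)s+2g$. This is less than $s-2g$, because $4g<\alpha\beta\Lambda/4\le\alpha s/2$. Hence a neighbor is added.
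\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:regular} with $\xi=\alpha\beta\Lambda/100$. Then $\nu+\xi<\alpha\beta\Lambda/16$, so Lemma~\ref{lem:greedy} gives (a). Part (b) follows from~\eqref{eq:ball}. Forming $\bm M$ costs $\mathcal O(mn^2\rho^2)$ operations. Each node needs at most $d+1$ rounds of cost $\mathcal O(nd^2\rho^3)$, counting the spectral norm of a block as $\mathcal O(\rho^3)$ operations. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dro}]
Apply Lemma~\ref{lem:regular} with $\xi=\alpha\lambda_0/10$. By~\eqref{eq:ball}, every $\QQ\in\mathcal A$ is $g$-regular with $g=\nu+\xi<\alpha\lambda/4$. We now construct a primal-dual witness, following \citet{wainwright2009} and \citet{li2023}.

Let $\hat{\bm W}$ minimize~\eqref{eq:dro} among matrices supported on $S$. The set $\mathcal A$ is compact and convex, and $R^{\QQ}$ is linear in $\QQ$. By Danskin's theorem, there are a maximizing $\QQ\in\mathcal A$ at $\hat{\bm W}$ and a subgradient $\bm\Phi$ of $\norm\cdot_{B,2,1}$ at $\hat{\bm W}_S$ such that $\nabla_SR^{\QQ}(\hat{\bm W})=-\lambda\bm\Phi$. For this $\QQ$,
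\[
\nabla_iR^{\QQ}(\hat{\bm W})=\bm M_{iS}(\hat{\bm W}_S-\bm W^*)-\bm G_i,
\qquad
\hat{\bm W}_S-\bm W^*=\bm M_{SS}^{-1}(\bm G_S-\lambda\bm\Phi).
\]
The blocks of $\bm\Phi$ have Frobenius norm at most one. For $j\in\Co_r$, it follows that
\[
s_j:=\norm{\nabla_jR^{\QQ}(\hat{\bm W})}_F\le(1-\alpha/2)(\lambda+g)+g<\lambda .
\]
Put $F=R^{\QQ}+\lambda\norm\cdot_{B,2,1}$. Expanding the quadratic gives, for every $\bm W$,
\[
F(\bm W)-F(\hat{\bm W})\ge\sum_{j\in\Co_r}(\lambda-s_j)\norm{\bm W_j}_F
+\tfrac12\E_{\QQ}\norm{(\bm W-\hat{\bm W})\T\bm Z_{[n]\setminus\{r\}}}_2^2 .
\]
By (R1), the right side is positive unless $\bm W=\hat{\bm W}$. The objective in~\eqref{eq:dro} dominates $F$ and agrees with it at $\hat{\bm W}$. This proves (a) and (b). Finally,
\[
\norm{\hat{\bm W}_S-\bm W^*}_F\le\frac{2\sqrt d(\lambda+g)}\Lambda<\frac{5\lambda\sqrt d}{2\Lambda}\le\frac\beta2,
\]
which proves (c) and (d).
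\end{proof}

\subsection{A Family of Hard Networks}

From here until Appendix~\ref{app:correction}, all variables are signs. We pad networks to $n$ nodes with isolated uniform signs, which affects none of the conditions defining $\mathcal N$.

Let $\gamma$ be a sufficiently small absolute constant, let $k\ge\gamma^{-2}$ be an integer, and put $a=\gamma/\sqrt k$. The \emph{core} consists of four \emph{hubs} $h_0,\dots,h_3$ and two nodes $x,y$. The \emph{leaves} are $u_1,\dots,u_k,v_1,\dots,v_k$. In the DAG $\mathcal G_0$, the hubs form a complete DAG and are parents of $x$, $y$ and all leaves. In addition, $x\to u_i$ and $y\to v_i$ for all $i$. The DAG $\mathcal G_1$ also has the edge $x\to y$. Both have degree $2k+5$.

The hubs are independent, $h_1,h_2,h_3$ are uniform, and $\PP(h_0=-1)=p$. Put $\bar h=h_0+h_1+h_2+h_3$. Given functions $\pi_i=\pi_i(h_0)$, define the remaining conditional distributions by
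\begin{align*}
\E[x\mid\bm h]&=\gamma\bar h+\tfrac12h_1h_2, &
\E[u_i\mid\bm h,x]&=a(\bar h+x)+\pi_ih_1h_3,\\
\E[y\mid\bm h]&=\gamma\bar h+\tfrac12h_1h_3, &
\E[v_i\mid\bm h,y]&=a(\bar h+y)+\pi_ih_1h_2 .
\end{align*}
We require
\begin{equation}\label{eq:admissible}
\beta\le a/2,\qquad|\pi_i|\le\tfrac12,\qquad\E\pi_i^2\le a^2,\qquad\E|\pi_i|\le\beta/200 .
\end{equation}
The conditional means then lie in $(-1,1)$. The resulting distribution $\PP_\pi$ factorizes along both DAGs, although it is not faithful to them. Define
\[
t_i=\tfrac12\E\pi_i,\qquad
\Omega_{il}=\begin{cases}1-(5+8\gamma)a^2,&i=l,\\ \E\pi_i\pi_l,&i\ne l,\end{cases}
\qquad
\Theta=a\bm1\T\bm\Omega^{-1}\bm t .
\]

\begin{lemma}\label{lem:family}
Suppose that~\eqref{eq:admissible} holds, $2k+5\le d<n$ and $\sqrt k\le\sigma$.
\begin{enumerate}
\item[(i)] If $\norm{\bm t}_1\le1/4$ and $|\Theta|\le\beta/100$, then $(\mathcal G_0,\PP_\pi)\in\mathcal N(n,d,\beta,\sigma)$.
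\item[(ii)] If $|\Theta|\ge2\beta$, then $(\mathcal G_1,\PP_\pi)\in\mathcal N(n,d,\beta,\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The implied constants in this proof are absolute and independent of $\gamma$.

\textbf{Second moments.}
Put $\omega=1-4\gamma^2$ and
\[
\tilde x=x-\gamma\bar h,\quad\tilde y=y-\gamma\bar h,\quad
f_i=u_i-a(\bar h+x),\quad f_i'=v_i-a(\bar h+y).
\]
The hubs are orthonormal and orthogonal to all these variables. Conditioning on the core shows that the only nonzero second moments among the latter are
\begin{equation}\label{eq:moments}
\E\tilde x^2=\E\tilde y^2=\omega,\qquad
\E\bm f\bm f\T=\E\bm f'{\bm f'}\T=\bm\Omega,\qquad
\E\tilde y\bm f=\E\tilde x\bm f'=\bm t .
\end{equation}
By~\eqref{eq:admissible}, $|t_i|\le\min\{a/2,\beta/400\}$ and $|\Omega_{il}|\le\min\{a^2,\beta/400\}$ for $i\ne l$. In particular, $\norm{\bm\Omega-\bm I}_{\infty\to\infty}=\mathcal O(\gamma^2)$.

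Let $\bm F=\bm H-\bm I$. Within the core, its entries are $0$ between hubs, $\gamma$ between a hub and $x$ or $y$, and $4\gamma^2$ between $x$ and $y$. For a leaf, they are $a(1+\mathcal O(\gamma))$ at each parent, $\mathcal O(a)$ at the remaining core node, and $\mathcal O(a^2)$ at the other leaves. Thus core rows have Euclidean norm $\mathcal O(\gamma)$, leaf rows have norm $\mathcal O(a)$, and $\norm{\bm F}_F=\mathcal O(\gamma)$. This gives $\bm H\succeq\bm I/2$.

\textbf{Weights and errors.}
In either graph, the weight vector at a node $r$ satisfies $\bm w=\bm F_{Sr}-\bm F_{SS}\bm w$. Hence
\[
\norm{\bm w}_2\le2\norm{\bm F_{r\cdot}}_2,\qquad
|w_i-F_{ir}|\le2\norm{\bm F_{i\cdot}}_2\norm{\bm F_{r\cdot}}_2 .
\]
In both directions, an edge at a leaf therefore has weight $a(1+\mathcal O(\gamma))$, and an edge from a hub to $x$ or $y$ has weight $\gamma(1+\mathcal O(\gamma))$. For distinct hubs $r,i$,
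\[
w_i=-\bm F_{iS}\bm F_{Sr}+\mathcal O(\gamma^3)=-4\gamma^2+\mathcal O(\gamma^3).
\]
All these weights exceed $\beta$ in modulus, since $\beta\le a/2\le\gamma^2/2$. Moreover $\norm{\bm w}_1=\mathcal O(\gamma\sqrt k)$, so every error is bounded by $1+\norm{\bm w}_1\le\sqrt k$.

\textbf{Non-neighbors of hubs and leaves.}
Hubs have no non-neighbors apart from the padding. A leaf has five neighbors, so its incoherence norm is $\mathcal O(\gamma)$. The error at $u_i$ is $f_i$. Its correlations with the non-neighbors $y,v_l,u_l$ are $t_i,at_i,\Omega_{il}$, each at most $\beta/400$ in modulus. The model is invariant under exchanging $(x,\bm u,h_2)$ with $(y,\bm v,h_3)$, so it remains only to treat $x$.

\textbf{The node $x$.}
After projecting out the hubs, $\bm u$ becomes $\tilde{\bm u}=a\tilde x\bm1+\bm f$. Its second-moment matrix is $\bm\Sigma=\bm\Omega+a^2\omega\bm1\bm1\T$, and $\norm{\bm\Sigma-\bm I}_{\infty\to\infty}=\mathcal O(\gamma^2)$. In $\mathcal G_0$ the error at $x$ is $e_0=\tilde x-a\omega\bm1\T\bm\Sigma^{-1}\tilde{\bm u}$. By the Sherman--Morrison formula,
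\[
\E e_0y=-a\omega\bm1\T\bm\Sigma^{-1}\bm t
=-\frac{\omega\Theta}{1+a^2\omega\bm1\T\bm\Omega^{-1}\bm1}=-\Theta(1+\mathcal O(\gamma)).
\]
In $\mathcal G_1$ the weight of $y$ is $\E e_0y/(\omega-\bm t\T\bm\Sigma^{-1}\bm t)=-\Theta(1+\mathcal O(\gamma))$. In case (ii), its modulus exceeds $\beta$.

In case (i), $|\E e_0y|<\beta/80$. The projection of $y$ on the neighbors of $x$ is $\gamma\bar h+\bm t\T\bm\Sigma^{-1}\tilde{\bm u}$. Its coefficients have $\ell_1$ norm at most $4\gamma+(1+\mathcal O(\gamma))\norm{\bm t}_1<1/2$.

Finally, \eqref{eq:moments} shows that
\[
v_l-a(\bar h+y)-(t_l/\omega)\tilde x
\]
is orthogonal to the core and to $\bm u$. In both cases, the projection of $v_l$ on the neighbors of $x$ thus has coefficients of $\ell_1$ norm at most $5a+\mathcal O(a\gamma\sqrt k)<1/2$. The error $e$ at $x$ satisfies $\E e\tilde x=\E e^2\le\omega$, so $|\E ev_l|\le a|\E ey|+|t_l|<\beta/80$.
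\end{proof}

\begin{lemma}\label{lem:priors}
Let $J\ge1$, let $\ell\ge2$ be an integer, and put $s_0=1/(8J\ell)$. There are symmetric probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $\ell$ such that $\E_{\Pi_0}|s|\le s_0/(8J)$ and $\E_{\Pi_1}|s|\ge s_0/2$.
\end{lemma}

\begin{proof}
Let $q$ be an odd polynomial of degree at most $\ell$, with supremum norm $\norm q$ on $[-1,1]$. Bernstein's inequality $|q'(s)|\le\ell\norm q/\sqrt{1-s^2}$ gives $|q(s)|\le2\ell|s|\norm q$ for $|s|\le1/2$. Hence the norm is attained on $[1/(4\ell),1]$, and $|q(s_0)|\le\norm q/(4J)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi$ on this interval, of total variation norm at most $1/(4J)$, with $\int q\,d\chi=q(s_0)$ for all such $q$.

Put $\chi'(ds)=(s_0/s)\chi(ds)$. Its total variation norm is at most one, and $\int s\,d|\chi'|\le s_0/(4J)$. Also $\int s^j\,d\chi'=s_0^j$ for even $j\in[2,\ell]$. Complete $\frac12\chi'_+$ and $\frac12(\delta_{s_0}+\chi'_-)$ to probability measures by adding mass at zero, and then symmetrize. The results are $\Pi_0$ and $\Pi_1$.
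\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Part (a).}
Let $\PP_0$ be uniform, and let $\PP_{ij}$ have density $1+\beta x_ix_j$ with respect to $\PP_0$. With the empty graph and the single edge $ij$ respectively, these belong to $\mathcal N$ and have $\nu=0$. Under $\PP_0$, some single-edge graph $ij$ is returned with probability at most $\delta/\binom n2$. Under $\PP_{ij}$, it is returned with probability at least $1/2$. The likelihood ratio of the samples has second moment $(1+\beta^2)^m$, so Cauchy--Schwarz gives
\[
\tfrac14\le(1+\beta^2)^m\,\delta\Big/\binom n2 .
\]
Taking logarithms proves the claim.

\medskip
For (b) and (c), take $c=\gamma^3/4$ and $k=\lfloor(\sigma^2-5)/2\rfloor$. There is an absolute constant $\sigma_0$ such that $\sigma\ge\sigma_0$ implies $1000/\gamma\le\sqrt k\le\sigma\le2\sqrt k$. In that case also $2k+5\le d$ and $\beta\le\gamma^2a/4$.

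\medskip
\textbf{Part (b).}
We first find two members of the class with different skeletons at total variation distance $\mathcal O(\beta/\sigma)$. If $\sigma<\sigma_0$, the pair $\PP_0,\PP_{12}$ from (a) suffices, as its distance is $\beta/2$.

Otherwise, set $p=10\beta/(ak)$ and compare $\pi_i=0$ with $\pi_i=\frac12\mathbf1\{h_0=-1\}$. Both choices satisfy~\eqref{eq:admissible}, since $p/4\le a^2$ and $p/2\le\beta/200$. The first has $\bm t=\bm0$. The second has $\bm t=p\bm1/4$, so $\Theta=(1+\mathcal O(\gamma))akp/4\ge2\beta$. Lemma~\ref{lem:family} places them in the class with graphs $\mathcal G_0$ and $\mathcal G_1$. They agree on $\{h_0=1\}$, so their distance is at most $p\le20\beta/(\gamma\sigma)$.

Choose $C$ so that $\eta$ is at least four times the distance, and couple the two samples optimally row by row. By Markov's inequality, they differ in at most $\eta m$ rows with probability at least $3/4$. On this event, the adversary turns the second sample into the first. The two error probabilities thus sum to at least $3/4$.

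\medskip
\textbf{Part (c).}
We may assume $c_0\le\gamma$. Asymptotic notation below refers to $k\to\infty$ with $c_0$ fixed, uniformly in $\beta$. Set
\[
p=\frac{c_0\beta}{200\sqrt k},\qquad
J=\frac{5\cdot10^4}{\gamma c_0},\qquad
\ell=\lceil4\log_2k\rceil,\qquad
\Gamma=\frac{16J^2\ell}k .
\]
Then $p\le\min\{\eta/100,a^2/400\}$ and $apkJ=250\beta$. If $\beta<400\Gamma$, part (a) already gives $m\gtrsim k^2\ell^{-2}\log n\gtrsim d^2/\log d$. So assume $\beta\ge400\Gamma$.

\emph{The two hypotheses.}
Under hypothesis $b\in\{0,1\}$, draw $\psi_1/\Gamma,\dots,\psi_k/\Gamma$ independently from the measure $\Pi_b$ of Lemma~\ref{lem:priors}. Put
\[
\phi_i=\tfrac b2\mathbf1\{\psi_i\ge0\},\qquad\pi_i(1)=\psi_i,\qquad\pi_i(-1)=\phi_i .
\]
Condition~\eqref{eq:admissible} holds, because $\E\pi_i^2\le\Gamma^2+p/4$ and $\E|\pi_i|\le\Gamma+p/2$. We have
\[
\bm t=\tfrac12\big((1-p)\bm\psi+p\bm\phi\big),\qquad
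\norm{\bm t}_1=\mathcal O(\ell),\qquad
\norm{\bm\Omega-\bm I-p\bm\phi\bm\phi\T}_{\infty\to\infty}=\mathcal O(\ell^2/k).
\]
Both $\bm\Omega$ and $\bm I+p\bm\phi\bm\phi\T$ have inverses bounded in this norm. Replacing the first by the second therefore changes $\Theta$ by $\mathcal O(a\ell^3/k)=o(\beta)$. Hence
\begin{equation}\label{eq:theta}
\Theta=a(\bm1-z\bm\phi)\T\bm t+o(\beta),\qquad z=\frac{p\bm1\T\bm\phi}{1+p\norm{\bm\phi}_2^2}.
\end{equation}
Under either hypothesis, Chebyshev's inequality gives $a|\bm1\T\bm\psi|\le10\gamma\Gamma\le\gamma\beta/40$ with probability at least $0.99$. The variances of $\norm{\bm\psi}_1$ and $\bm\phi\T\bm\psi$ are at most $k\Gamma^2=o(1)$.

For $b=0$, we have $\bm\phi=\bm0$ and $\E\norm{\bm\psi}_1\le1/4$. For large $k$, Lemma~\ref{lem:family}(i) therefore applies with probability at least $0.98$.

For $b=1$, symmetry gives $\E\bm1\T\bm\phi\ge k/4$ and $\E\bm\phi\T\bm\psi=\E\norm{\bm\psi}_1/4\ge J/4$. With probability $1-o(1)$ these sums are at least $k/5$ and $J/5$. Since $pk\le\gamma^2$, we then have $z\ge pk/6$ and $\bm\phi\T\bm t\ge J/12$, so
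\[
az\bm\phi\T\bm t\ge apkJ/72>3.4\beta .
\]
On the Chebyshev event above, $a|\bm1\T\bm t|\le\beta$. By~\eqref{eq:theta}, Lemma~\ref{lem:family}(ii) applies with probability at least $0.98$.

\emph{The adversary.}
Let $\mathbb D_b$ be the law of the sample when $\bm\psi$ is drawn as under hypothesis $b$ but $\bm\phi$ is replaced by $\bm0$. Under hypothesis $0$ the adversary does nothing. Under hypothesis $1$ it redraws the leaves in all rows with $h_0=-1$, using $\bm\phi=\bm0$, provided that there are at most $\eta m$ such rows. This is so with probability at least $0.99$. An estimator with error at most $1/3$ thus returns the skeleton of $\mathcal G_b$ under $\mathbb D_b$ with probability at least $2/3-0.03$. It follows that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb D_0,\mathbb D_1)>1/4 .
\end{equation}

\emph{Indistinguishability.}
Condition on the core columns, whose law does not depend on $b$ or $\bm\psi$. The $k$ pairs of columns $(u_i,v_i)$ are then independent. Given $\psi_i=\psi$, a pair consists of $2m$ independent signs with means $\theta_s+\psi\kappa_s$, where $|\theta_s|\le5a\le1/2$ and $|\kappa_s|\le1$. Let $L_\psi$ be its likelihood ratio relative to $\psi=0$. Under that reference law,
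\[
\E L_\psi L_{\psi'}=\prod_{s=1}^{2m}\Big(1+\frac{\psi\psi'\kappa_s^2}{1-\theta_s^2}\Big)=\sum_jq_j(\psi\psi')^j,
\qquad0\le q_j\le\frac{(3m)^j}{j!}.
\]
The $j$th moments of $\psi$ under the two hypotheses agree for $j\le\ell$. For larger $j$, they differ by at most $\Gamma^j$, since both laws are symmetric. If $m\le\ell/(6e\Gamma^2)$, the squared $L_2$ distance between the two averaged likelihood ratios is therefore at most
\[
\sum_{j>\ell}q_j\Gamma^{2j}\le\sum_{j>\ell}\Big(\frac{3em\Gamma^2}j\Big)^j\le2^{-\ell}\le k^{-4}.
\]
Each pair then contributes at most $k^{-2}$ to the total variation distance. This gives $\mathrm{TV}(\mathbb D_0,\mathbb D_1)\le1/k$, contradicting~\eqref{eq:tv}. Hence $m>\ell/(6e\Gamma^2)\ge c_1d^2/\log d$.

\medskip
\textbf{Part (d).}
Put $s=\sqrt\beta\le1/2$. Let $X_1,X_2$ be independent uniform signs, and let $\E[X_3\mid X_1,X_2]=s(X_1+X_2)$. This distribution factorizes along $1\to3\leftarrow2$ and along any complete DAG. In both graphs, node $3$ has weights $(s,s)$, and every $\bm H_{SS}$ has smallest eigenvalue at least $1-s$.

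In the first graph, nodes $1$ and $2$ have weight $s$ and incoherence norm $s$, and $\nu=s^2=\beta$. In the complete graph, they have weights $(-s^2,s)/(1-s^2)$ and no non-neighbors. All weights have modulus at least $\beta$, and all errors are at most $2$. Both networks thus belong to the relaxed class. \qed

\subsection{The Eigenvalue Factor in the Earlier Theorem}\label{app:correction}

From $\bm M_{SS}\succeq(\Lambda/4)\bm I$, the proof in \citet{li2023} infers $\norm{\bm M_{SS}^{-1}}_{\rm op}\le\sqrt{4/\Lambda}$, whereas the valid bound is $4/\Lambda$. The following example shows that the difference affects the admissible range of $\lambda$.

Let $X_1,X_2$ be independent Bernoulli$(p)$ variables, let $X_3=X_1\vee X_2$, and use $Z_i=X_i$. As $p\to0$,
\[
\bm H/p\longrightarrow\begin{pmatrix}1&0&1\\0&1&1\\1&1&2\end{pmatrix}.
\]
For the v-structure $1\to3\leftarrow2$, the weights tend to $1/2$ or $1$ and the incoherence norm tends to $1/2$. For the complete DAG, the weights tend to $\pm1$. For small $p$, both graphs therefore satisfy the assumptions with $\alpha=\beta=1/3$ and $\Lambda=p/3$. The errors are bounded and vanish at the all-zero state, so $\mu=\mathcal O(p)$ in both.

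With the square root, the stated range for $\lambda$ runs from $\mathcal O(p)$ to order $\sqrt p$, and contains values common to both graphs. For such a value, the estimator~\eqref{eq:dro} cannot recover both skeletons from the same distribution.

\end{document}
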